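# The coefficient of an independent normal regressor after best-subset selection: Exact distribution and an estimable approximation in proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least-squares estimator of one regression coefficient after the other regressors have been chosen by minimizing AIC or a similar criterion. The errors are normal. The regressor of interest is normal and independent of the others, which may be arbitrarily collinear. We obtain the exact density of the estimator, and then let the complexity of the search grow in proportion to the sample size $n$. Under a bound on overfitting, the distribution of the studentized estimator, given the partial residuals, is approximated by a marginal of a truncated normal distribution that can be computed from the data. This yields confidence intervals centered at the post-model-selection estimator with asymptotically exact coverage. The result holds uniformly over designs and parameters for all-subsets AIC in a correct overall model with up to $0.42n$ regressors. It also holds for the best $k$ out of $p$ regressors, if $k\log(ep/k)\le n/400$ and the mean is approximately $k$-sparse.

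## 1. Introduction

Leeb [10] derives the distribution of a linear predictor after selection from a fixed number of nested models. That distribution is in general not Gaussian, and it cannot be estimated uniformly consistently (Leeb and Pötscher [11, 12]). There is one exception, noted in Section 3.3.1 and Remark 5.2 of [10]: selection has no asymptotic effect if the estimator of interest is asymptotically uncorrelated with the estimators being tested. This is the situation that randomization is meant to produce.

The exception breaks down when the number of regressors is comparable to the sample size. Many small sample correlations then accumulate, and the search distorts the usual $t$-statistic even for an independent regressor; cf. Freedman [7] and Section 5.2 below. In this paper we determine the distribution that takes the place of the Gaussian one, for an exhaustive search over exponentially many models and without conditions on their collinearity.

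We consider the model $Y=\tau D+\mu+u$, with normal errors and an independent normal regressor $D$. The nuisance mean $\mu$ is fitted by a model chosen jointly with the estimate $\tilde\tau$. An exact formula for the density of $\tilde\tau$ is given in (3.1). Our main result, Theorem 4.2, assumes that the criterion and the estimator are suitably bounded and that the search leaves a positive fraction of the degrees of freedom unused. It separates two effects of the search.

* The standard error changes by a factor that depends on the realized degrees of freedom. This factor can be estimated by running the search once more.
* The studentized estimator behaves like one coordinate of a standard normal vector restricted to a symmetric convex set. The set is determined by the competitors of the selected model, and it is observable.

Hence the conditional distribution of the studentized estimator can be estimated, and normal quantiles are conservative. The resulting intervals are asymptotically no longer than the interval from the overall model whenever the selected model fits the mean at least as well.

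The closest earlier results concern *convex* penalties. For Gaussian designs in proportional dimension, Bellec and Zhang [1] and Celentano, Montanari and Wei [5] obtain normal approximations after a degrees-of-freedom adjustment. Subset selection is nonconvex and discontinuous, and we show that the corresponding standard normal limit can fail for the criteria studied here (Proposition 5.4). For randomized trials, Van Lancker, Díaz and Vansteelandt [18] justify covariate selection without sample splitting under ultra-sparsity, and Chen, Syrgkanis and Austern [6] treat stable estimators. Their sampling models are much more general than ours, but their conditions exclude the regime considered here. The intervals of Berk et al. [2] and Lee et al. [9] cover a coefficient that depends on the selected model, whereas ours cover $\tau$. Exact tests for $\tau$ are available by conditional randomization (Candès et al. [4]), but they do not describe the distribution of $\tilde\tau$.

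Section 2 introduces the setting, and Section 3 gives the finite-sample results. The main approximation is stated in Section 4. Section 5 treats confidence intervals, an example, and the limits of the result. The proofs are in the appendices.

## 2. The model and estimators

Let

$$(2.1)\qquad Y=\tau D+\mu+u,$$

where $u\sim N(0,\sigma^2I_n)$ and $D\sim N(0,v^2I_n)$ are independent, $\sigma,v>0$, and $\mu\in\mathbb R^n$ is non-stochastic. In the leading case $\mu=X\beta$ for a non-stochastic $n\times p$ matrix $X$. All probabilities refer to both $u$ and $D$.

The candidate models form a finite, non-stochastic collection $\mathcal M$ of distinct affine subspaces of $\mathbb R^n$, each of dimension at most $n-2$. For $M\in\mathcal M$, let $r_M(y)$ be the residual from projecting $y$ on $M$. Let $P_M$ be the orthogonal projector on the linear space parallel to $M$, and put $Q_M=I_n-P_M$. Given constants $w_M\ge1$ and $c_M\ge0$, define

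$$(2.2)\qquad F_M(y)=w_M\|r_M(y)\|^2+c_M,\qquad F(y)=\min_{M\in\mathcal M}F_M(y).$$

The selected model $\hat M$ and the estimator $\tilde\tau$ jointly minimize $F_M(Y-tD)$ over $M$ and $t$. Thus $D$ is included in every regression.

If the models are spanned by subsets of the columns of $X$, then $w_M=\exp(2\dim M/n)$ and $c_M=0$ give AIC. Other weights give FPE and GCV. The choice $w_M=1$, $c_M=2\sigma^2\dim M$ gives $C_p$ with known variance. The choice $w_M=1$, $c_M=0$ on all subsets of size $k$ gives best-subset selection.

Distinct models give distinct polynomials $F_M$, so the minimizer $M(y)$ in (2.2) is unique for almost every $y$. Ties are broken in a fixed way. We write $r(y)$, $w(y)$ and $Q(y)$ for the quantities belonging to $M(y)$. The pair $(\hat M,\tilde\tau)$ is almost surely unique, and

$$W=Y-\tilde\tau D$$

is the vector of *partial residuals*. Almost surely $\hat M=M(W)$; see Appendix A. The ordinary residuals are $\tilde r=r(W)$, and we put $\tilde\sigma^2=\|\tilde r\|^2/n$.

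Where the minimizer is unique, its competitors define a seminorm $N_y$ by

$$(2.3)\qquad N_y(x)^2=\max_{M\ne M(y)}\left\{\frac{\langle w_Mr_M(y)-w(y)r(y),x\rangle^2}{w_M\,(F_M(y)-F(y))}+\|P_Mx\|^2\right\},$$

an empty maximum being zero. To interpret it, note that $F_M(y+sx)-F(y)-2sw(y)\langle r(y),x\rangle$ equals

$$(2.4)\qquad F_M(y)-F(y)+2s\langle w_Mr_M(y)-w(y)r(y),x\rangle+s^2w_M(\|x\|^2-\|P_Mx\|^2).$$

Taking discriminants gives

$$(2.5)\qquad N_y(x)\le\|x\|\iff F(y+sx)\ge F(y)+2sw(y)\langle r(y),x\rangle\ \text{ for all }s.$$

The right-hand side says that, along the direction $x$, the criterion lies above its tangent at $y$.

**Remark 2.1.** (i) Suppose every model contains an intercept or other protected regressors, and the mean of $D$ lies in their span. Projecting these regressors out gives (2.1) with a smaller $n$.

(ii) Suppose $Y=X\theta+u$, where the rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $u$, with $\Sigma$ known and nonsingular. For a row vector $x_f\neq0$, put $D=X\Sigma^{-1}x_f'/(x_f\Sigma^{-1}x_f')$. Then $D$ is independent of $X-Dx_f$, and $X\theta=(x_f\theta)D+(X-Dx_f)\theta$. Our setting therefore covers the linear predictor $x_f\theta$, provided the search runs over the columns of $X-Dx_f$.

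## 3. Finite-sample results

Put $Z=\|D\|(\tilde\tau-\tau)/\sigma$, which would be standard normal if $\mu$ were known. Let $\phi_n$ be the standard normal density on $\mathbb R^n$, and let $\Phi$ be the univariate standard normal cdf. Let $\nu_y$ be the uniform distribution on the unit sphere of the hyperplane $r(y)^\perp$, and put $k_n=\Gamma(n/2)/(\sqrt\pi\,\Gamma((n-1)/2))$.

**Theorem 3.1.** *In the setting of Section 2, $(W,Z)$ has a Lebesgue density. With $e=(y-\mu)/\sigma$, its value at $(y,z)$ is*

$$(3.1)\qquad \frac{k_n\,\phi_n(e)}{\sigma^{n-1}\|r(y)\|}\;\exp(-z^2/2)\int_{\{N_y(\omega)\le1\}}\|Q(y)\omega\|^2\cosh(z\langle e,\omega\rangle)\,\nu_y(d\omega).$$

The formula is of Kac–Rice type; see Taylor, Loftus and Tibshirani [16] for another use of that method in adaptive regression. The integral is even in $z$ and nondecreasing in $|z|$. Given $W$, the variable $Z$ is therefore symmetric and at least as dispersed as a standard normal variable. There is also a bound in the other direction.

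**Proposition 3.2.** *Suppose that $\mu$ and all candidate models lie in a linear space of dimension $P$, where $1\le P\le n-4$. Let $\tilde\mu=W-\tilde r$. Almost surely, the conditional density of $Z$ given $W$ satisfies*

$$(3.2)\qquad 1-\frac{\|\tilde\mu-\mu\|^2}{\sigma^2(n-P-3)}\ \le\ -\frac{\partial^2}{\partial z^2}\log p(z\mid W)\ \le\ 1\qquad(z\in\mathbb R).$$

Whenever the left-hand side is positive, the conditional density is log-concave. This contrasts with the skewed and bimodal densities that [10] finds for correlated regressors.

## 4. An approximation result

From now on all ingredients of Section 2 may depend on $n$. We impose the following condition.

**Condition R.** There are constants $c>0$ and $C\ge1$ such that:

(R1) $w_M\le C$ for all $M$, and $F(\mu)\le Cn\sigma^2$.

(R2) With probability tending to one, $\langle u,\tilde r\rangle\ge cn\sigma^2$ and $|\tilde\tau-\tau|\le C\sigma/v$.

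Let $f=(Y-\tilde r)-(\tau D+\mu)$ be the error of the fitted values. Then $\langle u,\tilde r\rangle=\|u\|^2-\langle u,f\rangle$. The expectation of $\langle u,f\rangle/\sigma^2$ is the number of degrees of freedom of the fit, including those spent on the search (Tibshirani [17]). The first part of (R2) thus keeps the realized degrees of freedom a fixed fraction below $n$. The next result verifies Condition R without any assumption on collinearity or on the size of the coefficients.

**Proposition 4.1.** *Condition R holds in each of the following cases.*

*(a) The mean $\mu$ and all models lie in a linear space $L\in\mathcal M$ of dimension $P$, and $w_M\le w_L$ for all $M$. The quantity $\Omega=w_L+c_L/((n-P)\sigma^2)$ is bounded, and*

$$(4.1)\qquad \limsup_{n\to\infty}\,P\,\Omega/n<1.$$

*(b) Condition (R1) holds with constant $C$, and $\max_M\dim M+\log|\mathcal M|\le n/(200C)$.*

For AIC we have $\Omega=\exp(2P/n)$, so (a) covers $P\le0.42n$. Case (b) covers the best $k$ out of $p$ regressors if $k\log(ep/k)\le n/400$ and $\mu$ is within distance $\sigma\sqrt n$ of some candidate model. Here $p$ may exceed $n$.

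We now define two statistics. With $h=n^{1/8}$, let

$$(4.2)\qquad \hat a=\frac{F(W+h\tilde\sigma D/\|D\|)-F(W)}{w_{\hat M}\,h^2\tilde\sigma^2},\qquad T=\frac{\hat a\,\|D\|\,(\tilde\tau-\tau)}{\tilde\sigma}.$$

Computing $\hat a$ takes one more search, with the coefficient of $D$ held at $\tilde\tau-h\tilde\sigma/\|D\|$. It is a discretized curvature of the profile criterion, in the spirit of Murphy and van der Vaart [13].

Next, let $\xi\sim N(0,I_n)$ be independent of the data, put $\lambda_n=(1+n^{-1/5})\sqrt n$, and define

$$(4.3)\qquad \hat G(z)=\Pr\left(\frac{\langle\xi,\tilde r\rangle}{\|\tilde r\|}\le z\ \middle|\ W,\ N_W(\xi)\le\lambda_n\right).$$

This cdf depends only on $W$ and on the criterion.

**Theorem 4.2.** *Assume the setting of Section 2 and Condition R. Then:*

*(i) $Z=O_p(1)$, and $\hat a-\langle u,\tilde r\rangle/(n\sigma^2)\to0$ in probability.*

*(ii) We have*

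$$(4.4)\qquad \sup_{z\in\mathbb R}\big|\Pr(T\le z\mid W)-\hat G(z)\big|\longrightarrow0\quad\text{in probability}.$$

*(iii) The cdf $\hat G$ is continuous and symmetric, and $\hat G(z)\ge\Phi(z)$ for $z\ge0$. Moreover, $1/\Pr(N_W(\xi)\le\lambda_n\mid W)=O_p(1)$.*

The theorem holds along every sequence of problems covered by Proposition 4.1. It is therefore uniform over the designs and parameters that satisfy (a) or (b) with fixed constants. By (iii), rejection sampling from $\hat G$ needs $O_p(1)$ proposals per draw, although each proposal requires a search over $\mathcal M$.

The proof rotates $(u,D)$ through an angle determined by $\tilde\tau$. After this rotation, the exact distribution is close to a normal one restricted to a translate of $\{N_W\le\sqrt n\}$. The translation is unobservable, but a maximal inequality shows that it is small in the seminorm $N_W$. A bound on the set where the profile criterion touches its convex envelope then shows that slightly enlarging $\{N_W\le\sqrt n\}$ adds negligible mass.

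## 5. Asymptotic results for confidence intervals

### 5.1. Coverage and length

Fix $0<\alpha<1$. Let $\hat q$ and $z_\alpha$ be the $(1-\alpha/2)$-quantiles of $\hat G$ and $\Phi$, and define

$$(5.1)\qquad I=\tilde\tau\pm\frac{\hat q\,\tilde\sigma}{\hat a\|D\|},\qquad I^+=\tilde\tau\pm\frac{z_\alpha\tilde\sigma}{\hat a\|D\|}.$$

If $\hat a=0$, both intervals are $\mathbb R$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.2, both $\Pr(\tau\in I\mid W)$ and $\Pr(\tau\in I\mid\hat M)$ converge to $1-\alpha$ in probability, and $\Pr(\tau\in I)\to1-\alpha$. We have $I\subseteq I^+$. The half-length of $I^+$ is $(1+o_p(1))z_\alpha\sigma/(\kappa\|D\|)$, where $\kappa$ is the cosine of the angle between $u$ and $\tilde r$, and*

$$(5.2)\qquad \kappa^2\ge1-\|f\|^2/(n\sigma^2)-o_p(1).$$

In case (a) of Proposition 4.1, the $t$-interval from the overall model has the same asymptotic form with $\kappa^2=1-P/n$. Thus $I^+$ is asymptotically shorter whenever $\|f\|^2/(n\sigma^2)$ stays below $P/n$ by a fixed margin. It can be longer at other parameter values.

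The conservative interval extends to global minimizers under bounded penalties, such as SCAD or MCP with a design of full column rank.

**Corollary 5.2.** *Let $\mu$ lie in a linear space $L$ of dimension $P$, and let $\mathrm{pen}:L\to[0,c_L]$ be lower semicontinuous. Replace (2.2) by $F(y)=\min_{m\in L}\{\|y-m\|^2+\mathrm{pen}(m)\}$, with all weights equal to one. If $\Omega=1+c_L/((n-P)\sigma^2)$ is bounded and satisfies (4.1), then $\liminf\Pr(\tau\in I^+)\ge1-\alpha$.*

### 5.2. An illustrative example

There is an observable sufficient condition for a normal limit.

**Proposition 5.3.** *Under the assumptions of Theorem 4.2, suppose that $N_W(\tilde r)=o_p(n\tilde\sigma)$. Then $\sup_z|\hat G(z)-\Phi(z)|\to0$ in probability. This applies, for every sequence $\beta$, to all-subsets $C_p$ with known variance if $\mu=X\beta$, the $P$ columns of $X$ are orthogonal, and $P/n\to\gamma<\sqrt2-1$.*

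In this orthogonal setting take $\beta=0$. Put $b_1=\Pr(\chi^2_1>2)\approx0.157$ and $b_3=\Pr(\chi_3^2>2)\approx0.572$. As shown in Appendix C, the usual $t$-interval in the selected model has limiting coverage

$$(5.3)\qquad 2\Phi\left(z_\alpha\frac{1-\gamma b_3}{1-\gamma b_1}\right)-1,$$

and $\kappa^2\to1-\gamma b_3$. For $\gamma=0.4$ and nominal level $0.95$, the value of (5.3) is about $0.89$. Both intervals in (5.1) attain $0.95$, and they are about 12% shorter than the interval from the overall model.

### 5.3. Limits of the result

**Proposition 5.4.** *Let $0<\gamma<1$ and $\sigma=v=1$.*

*(i) There is a sequence of problems as in Proposition 4.1(a), with $P/n\to\gamma$, for which $\liminf\Pr(\tau\in I^+)>1-\alpha$. In particular, $\hat G$ cannot in general be replaced by $\Phi$ in (4.4).*

*(ii) For every $\Omega>1/\gamma$ there is a sequence of problems with $P/n\to\gamma$ that satisfies all assumptions of Proposition 4.1(a) except (4.1), and for which $\tilde\tau$ is inconsistent.*

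Thus the constant in (4.1) is sharp for the class of criteria (2.2). We do not claim that it is sharp for all-subsets AIC.

**Remark 5.5.** The proofs use the normality of both $u$ and $D$, and they use global minimization. They do not cover binary treatments or stepwise searches. The conditional statements hold in probability, not for each individual model. Finally, the results average over an independent regressor, so they do not conflict with the impossibility theorems of [11, 12].

## Appendix A: Proofs for Section 3

In all appendices we take $\tau=0$ and $\sigma=v=1$. This amounts to a translation and a rescaling of the problem.

For almost every $D$ we have $Q_MD\ne0$ for all $M$, and the sets $M+\mathbb RD$ are distinct. Indeed, if $m\in M'\setminus M$ lies in $M+\mathbb RD$, then $D$ lies in the span of $M-m$, which is a proper subspace. The functions $Y\mapsto\min_tF_M(Y-tD)$ are therefore distinct polynomials, and $(\hat M,\tilde\tau)$ is almost surely unique.

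**Lemma A.1.** *Almost surely $\hat M=M(W)$. The triple $(W,\tilde\tau,D)$ has density*

$$(\mathrm A.1)\qquad \phi_n(y-\mu+tx)\,\phi_n(x)\,\frac{\|Q(y)x\|^2}{\|r(y)\|}\,\mathbf 1\{N_y(x)\le\|x\|\}$$

*with respect to Lebesgue measure on $(y,t)\in\mathbb R^n\times\mathbb R$ and, given $y$, Lebesgue measure on $x\in r(y)^\perp$.*

*Proof.* Fix $M$ and a value $x$ of $D$ with $Q_Mx\neq0$. The set $H_x=\{y:\langle x,r_M(y)\rangle=0\}$ is an affine hyperplane with normal $Q_Mx$. Every $Y$ can be written uniquely as $y+tx$ with $y\in H_x$, and $t$ is then the least-squares coefficient in model $M$. In these coordinates $dY=\|Q_Mx\|\,dt\,d_{H_x}y$.

On the hypersurface $\langle x,r_M(y)\rangle=0$ we have

$$\frac{d_{H_x}y\;dx}{\|Q_Mx\|}=\frac{d_{r_M(y)^\perp}x\;dy}{\|r_M(y)\|}.$$

To see this, integrate a continuous function with compact support in $\{Q_Mx\ne0,\ r_M(y)\ne0\}$ over the set $|\langle x,r_M(y)\rangle|<\epsilon$, in either order. Then divide by $2\epsilon$ and let $\epsilon\to0$. The excluded sets are null for both measures, because $\dim M\le n-2$.

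Hence, on $\{\hat M=M\}$, the density is $\phi_n(y-\mu+tx)\phi_n(x)\|Q_Mx\|^2/\|r_M(y)\|$. Up to a null set, this event says that $F(y+sx)\ge F_M(y)$ for all $s$. By (2.5), for almost every $y$ this is equivalent to $M=M(y)$ and $N_y(x)\le\|x\|$. Summing over $M$ completes the proof. $\square$

*Proof of Theorem 3.1.* In (A.1) substitute $x=\rho\omega$ and $t=z/\rho$, where $\|\omega\|=1$. The total power of $\rho$ is $n-1$. Integrating over $\rho$ therefore gives the ratio of the areas of the unit spheres in $\mathbb R^{n-1}$ and $\mathbb R^n$, which is $k_n$. Now use $\phi_n(e+z\omega)=\phi_n(e)\exp(-z^2/2-z\langle e,\omega\rangle)$ and the symmetry $\omega\mapsto-\omega$. $\square$

*Proof of Proposition 3.2.* Call the linear space $L$, and fix $y\notin L$ at which the integral in (3.1) is positive. The space $L'=(L+\mathbb Ry)\cap r(y)^\perp$ has dimension $P$. On the unit sphere of $r(y)^\perp$, the quantities $N_y(\omega)$, $\|Q(y)\omega\|^2$ and $\langle e,\omega\rangle$ depend only on the projection $x$ of $\omega$ on $L'$. Under $\nu_y$ this projection has density proportional to $(1-\|x\|^2)^{d/2}$ on the unit ball, where $d=n-P-3$.

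The second derivative in $z$ of the logarithm of the integral is thus the variance of $\langle e,x\rangle=\langle e-r(y),x\rangle$ under the density proportional to

$$(1-\|x\|^2)^{d/2}\,(1-\|P_{M(y)}x\|^2)\,\mathbf 1\{N_y(x)\le1\}\,\exp(z\langle e,x\rangle).$$

This density is $\exp(-d\|x\|^2/2)$ times a log-concave function. By the Brascamp–Lieb inequality [3], such a density has covariance matrix at most $d^{-1}$ times the identity. The variance therefore lies between $0$ and $\|e-r(y)\|^2/d$. At $y=W$ we have $e-r(y)=\tilde\mu-\mu$. $\square$

## Appendix B: Proofs for Section 4

Under (R1),

$$(\mathrm B.1)\qquad \|r(y)\|^2\le F(y)\le2Cn+2C\|y-\mu\|^2.$$

Since $F(W)\le F(\mu+u)$, we have $\|\tilde r\|^2\le5Cn$ with probability tending to one.

*Proof of Proposition 4.1.* (a) Condition (R1) holds because $F(\mu)\le c_L$. Put $\gamma=P/n$ and $q^2=\gamma(\Omega-1)/(1-\gamma)$. By (4.1), both $\gamma$ and $q$ stay bounded away from one.

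Write $t=\tilde\tau$, $e=u-tD$ and $m=n(1+t^2)$. The law of large numbers, applied to the Gram matrices of $(P_Lu,P_LD)$ and $(Q_Lu,Q_LD)$, gives

$$\|Q_Le\|^2=m(1-\gamma+o_p(1)),\qquad \|P_Le\|^2=m(\gamma+o_p(1)),$$

$$\|P_LD\|^2=n(\gamma+o_p(1)),\qquad \langle D,Q_Le\rangle=-nt(1-\gamma)+o_p(\sqrt{nm}).$$

We have $Q_L\tilde r=Q_Le$. Comparison with the model $L$ shows that

$$\|P_L\tilde r\|^2\le(w_L-1)\|Q_Le\|^2+c_L\le m\big((\Omega-1)(1-\gamma)+o_p(1)\big).$$

The normal equation $\langle D,\tilde r\rangle=0$ gives $|\langle D,Q_Le\rangle|\le\|P_LD\|\,\|P_L\tilde r\|$. Hence $|t|/\sqrt{1+t^2}\le q+o_p(1)$, which bounds $t$. Finally,

$$\langle u,\tilde r\rangle=\langle e,\tilde r\rangle\ge\|Q_Le\|^2-\|P_Le\|\,\|P_L\tilde r\|\ge m\big((1-\gamma)(1-q)-o_p(1)\big).$$

(b) Put $H=n/(200C)$, and let $V_M$ be the linear span of $M-\mu$. We use the bound $\Pr(\chi_d^2>2d+3x)\le\exp(-x)$, which follows from Lemma 1 of [8], with $x=2H$. By a union bound, with probability tending to one,

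$$\|P_{V_M+\mathbb RD}\,u\|^2\le9H\quad\text{and}\quad\|P_{V_M}D\|^2\le9H\qquad\text{for all }M.$$

Also $f=u-\tilde r$ lies in $V_{\hat M}+\mathbb RD$, and $\|f\|\le4\sqrt{Cn}$ with probability tending to one. Hence $\langle u,f\rangle\le12\sqrt{HCn}<0.85n$, and so $\langle u,\tilde r\rangle\ge n/10$ with probability tending to one. The inequality $|\tilde\tau|\,\|Q_{V_{\hat M}}D\|\le\|f\|$ bounds $\tilde\tau$. $\square$

The next three lemmas use only (R1). Define

$$A(y)=w(y)\langle y-\mu,r(y)\rangle/n,\qquad J(y)=1-\dim M(y)/n,\qquad y_s=\mu+u+sD/\sqrt n.$$

By (B.1), $|A(y_0)|$ is bounded by a constant with probability tending to one. Put $R_y(x)=F(y+x)-F(y)-2w(y)\langle r(y),x\rangle$. Using the model $M(y)$ at $y+x$ gives

$$(\mathrm B.2)\qquad R_y(x)\le C\|x\|^2.$$

For $\Theta\ge0$, taking discriminants in (2.4) gives

$$(\mathrm B.3)\qquad\begin{aligned}R_y(sx)\ge-\Theta s^2\ \text{ for all }s\ &\Longrightarrow\ N_y(x)^2\le\|x\|^2+\Theta,\\ N_y(x)^2\le\|x\|^2+\Theta\ &\Longrightarrow\ R_y(sx)\ge-C\Theta s^2\ \text{ for all }s.\end{aligned}$$

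We also use the following consequence of Pinsker's inequality:

$$(\mathrm B.4)\qquad \|\mathcal L(u)-\mathcal L((1+\eta)u)\|_{TV}\to0\quad\text{if }\eta=o(n^{-1/2}).$$

**Lemma B.1.** *There is a random $\Theta=O_p(n^{3/2})$ such that*

$$|F(\mu+(1+\eta)u)-F(y_0)-2n\eta A(y_0)|\le\Theta\eta^2\qquad\text{for all }\eta\in\mathbb R.$$

*Consequently, $N_{y_0}(u)=O_p(n^{3/4})$.*

*Proof.* Condition on $\omega=u/\|u\|$. The function $g(\rho)=C\rho^2-F(\mu+\rho\omega)$ is a maximum of convex quadratics, hence convex. By (B.1), its one-sided derivatives are $O(\sqrt n+|\rho|)$, uniformly in $\omega$. The measure $g''$ therefore gives mass $O(\sqrt n)$ to $[-\sqrt n,3\sqrt n]$.

The variable $\rho=\|u\|$ is independent of $\omega$, and its density is bounded uniformly in $n$. On $\{\rho\le2\sqrt n\}$, the weak-type Hardy–Littlewood maximal inequality gives

$$\sup_{0<\delta\le\sqrt n}\delta^{-1}g''([\rho-\delta,\rho+\delta])=O_p(\sqrt n).$$

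For $\delta>\sqrt n$ the same ratio is $O(1)$. Thus

$$0\le g(\rho+\delta)-g(\rho)-\delta g'(\rho)\le O_p(\sqrt n)\,\delta^2$$

for all real $\delta$ simultaneously. Taking $\delta=\eta\rho$ proves the first claim, and the second follows from (B.3). $\square$

**Lemma B.2.** *Let $h\to\infty$ with $h=o(n^{1/4})$. For every fixed $b>0$,*

$$\sup_{|s|\le bh}|F(y_s)-F(y_0)-s^2A(y_0)|=o_p(h^2),\qquad \sup_{|s|\le bh}|A(y_s)-A(y_0)|=o_p(1).$$

*Proof.* Fix a real $b$, and put $s=bh$, $t=s/\sqrt n$ and $1+\eta=\sqrt{1+t^2}$. Following the Maurey–Pisier argument, consider the path

$$y(\vartheta)=\mu+(1+\eta)(u\cos\vartheta+D\sin\vartheta).$$

It runs from $\mu+(1+\eta)u$ at $\vartheta=0$ to $y_s$ at $\vartheta=\arctan t$. For each $\vartheta$, the velocity is $N(0,(1+\eta)^2I_n)$ and independent of the position. The function $F$ is locally Lipschitz with gradient $2w(y)r(y)$ almost everywhere. Hence (B.1) gives

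$$E|F(y_s)-F(\mu+(1+\eta)u)|=O(|t|\sqrt n)=O(h).$$

Together with Lemma B.1, this shows that $h^{-2}(F(y_{bh})-F(y_0))-b^2A(y_0)\to0$ in probability. After subtraction of a large constant multiple of $b^2$, this function of $b$ is concave with probability tending to one. For concave random functions, pointwise convergence in probability is uniform on compact sets (Pollard [14]). This proves the first claim.

For the second claim choose $h'$ with $h=o(h')$ and $h'=o(n^{1/4})$, and now let $\eta=\pm h'^2/n$. By the first claim, $F(y_s)-F(y_0)=o_p(h'^2)$ uniformly in $|s|\le2bh$. By (B.4), the same holds with $(1+\eta)u$ in place of $u$. Using Lemma B.1, we obtain uniformly in $|s|\le bh$

$$F(\mu+(1+\eta)(y_s-\mu))-F(y_s)=2n\eta\,(A(y_0)+o_p(1)).$$

By (B.2), the left-hand side is at most $2n\eta A(y_s)+O_p(n\eta^2)$. The two signs of $\eta$ give the two required inequalities. $\square$

The next lemma uses a one-dimensional form of the contact-set argument of Alexandrov, Bakelman and Pucci.

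**Lemma B.3.** *Let $y\sim N(\mu,I_n)$ and $\xi\sim N(0,I_n)$ be independent. For every $c>0$ and every sequence $\delta_n\to0$,*

$$\limsup_{n\to\infty}E\left[\frac{w(y)J(y)}{\max\{A(y),c\}}\,\mathbf 1\{N_y(\xi)\le(1+\delta_n)\sqrt n\}\right]\le1.$$

*Proof.* Fix $\delta>0$, and put $h=n^{1/8}$, $x=D/\sqrt n$ and $A_0=A(y_0)$. Let $S$ be the set of $s\in[-h,h]$ at which $M(y_s)$ is the unique minimizer and $N_{y_s}(x)^2\le\|x\|^2+\delta$.

By (B.3), the function $\Psi(s)=F(y_s)+C\delta s^2$ lies above its tangent at every point of $S$. Hence $\Psi'$ is nondecreasing on $S$. Also, $\Psi$ consists of finitely many quadratic pieces, on which $\Psi''(s)\ge2w(y_s)\|Q(y_s)x\|^2$. If $S$ is nonempty, summing over the pieces gives

$$2\int_Sw(y_s)\|Q(y_s)x\|^2\,ds\le\sup_S\Psi'-\inf_S\Psi'.$$

For $s\in S$, the slope $\Psi'(s)$ lies between the slopes of the chords over $[s-\epsilon h,s]$ and $[s,s+\epsilon h]$. Since $\epsilon>0$ is arbitrary, Lemma B.2 gives $\Psi'(s)=2s(A_0+C\delta)+o_p(h)$ uniformly on $S$. Using the monotonicity of $\Psi'$ on $S$ once more, the right-hand side above is at most $4h(A_0+C\delta)_++o_p(h)$. Thus

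$$\frac1{2h}\int_S\frac{w(y_s)\|Q(y_s)x\|^2}{\max\{A_0,c\}}\,ds\le1+\frac{C\delta}c+o_p(1).$$

The left-hand side is bounded by $C\|x\|^2/c$, which is uniformly integrable. Taking expectations, we find a non-random $s=s_n\in[-h,h]$ such that

$$(\mathrm B.5)\qquad E\left[\frac{w(y_s)\|Q(y_s)x\|^2}{\max\{A_0,c\}}\,\mathbf 1\{s\in S\}\right]\le1+\frac{C\delta}c+o(1).$$

Put $t=s/\sqrt n$. The vector $\xi=(D-tu)/\sqrt{1+t^2}$ is standard normal and independent of $y_s$, and

$$x=\frac{\xi}{\sqrt{n(1+t^2)}}+\frac{s\,(y_s-\mu)}{n(1+t^2)}.$$

By Lemma B.1 and (B.4),

$$N_{y_s}(x)\le N_{y_s}(\xi)/\sqrt n+O_p(hn^{-1/4}).$$

Outside an event of vanishing probability, $N_{y_s}(\xi)\le(1+\delta_n)\sqrt n$ therefore implies $s\in S$. Moreover, $\|Q(y_s)x\|^2=J(y_s)+o_p(1)$, and $A_0=A(y_s)+o_p(1)$ by Lemma B.2.

So (B.5) bounds, up to $o(1)$, the expectation in the lemma with $y_s$ in place of $y$. The integrand there is bounded, so (B.4) allows us to replace $y_s$ by $y$. Now let $\delta\to0$. $\square$

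*Proof of Theorem 4.2.* For a generic point $y$ write $e=y-\mu$, $r=r(y)$ and $\ell=\langle e,r\rangle/\|r\|$. For a large constant $C_1$, let

$$B=\{y:\ \langle e,r\rangle\ge cn,\ \|e\|^2\le C_1n,\ \|r\|^2\le C_1n\}.$$

Since $W-\mu=u-\tilde\tau D$ and $D\perp\tilde r$, Condition R gives $\Pr(W\in B)\to1$. On $B$, both $\|r\|$ and $\ell$ lie between two positive multiples of $\sqrt n$.

*Step 1: proof of (i).* In (A.1), drop the indicator and bound $\|Q(y)x\|$ by $\|x\|$. The product $\phi_n(e+tx)\phi_n(x)$ is the $N(0,(1+t^2)I_n)$ density at $e$ times the $N(-te/(1+t^2),\,I_n/(1+t^2))$ density at $x$. The integral over $r^\perp$ of $\|x\|^2$ times the second density is at most

$$(n+\|e\|^2)\sqrt{1+t^2}\,\exp\left(-\frac{\ell^2t^2}{2(1+t^2)}\right).$$

Now integrate over $y\in B$. On $\{W\in B,\ |\tilde\tau|\le C\}$, the density of $\tilde\tau$ is then at most $C_2\sqrt n\exp(-c_2nt^2)$, with positive constants $c_2$ and $C_2$. Hence $\sqrt n\,\tilde\tau=O_p(1)$.

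The two arguments of $F$ in (4.2) are therefore $y_{s_1}$ and $y_{s_0}$, where $s_1=h\tilde\sigma(1+o_p(1))$ and $s_0=O_p(1)$. Lemma B.2 gives

$$w_{\hat M}\hat a=A(y_0)+o_p(1)=A(W)+o_p(1).$$

Since $A(W)=w_{\hat M}\langle u,\tilde r\rangle/n$, this proves (i).

*Step 2: rotation.* Let $\mathbb P$ be the law of $(W,\Xi)$, where

$$\Xi=(D+\tilde\tau u)/\sqrt{1+\tilde\tau^2},$$

and let $\mathbb Q=N(\mu,I_n)\otimes N(0,I_n)$. For fixed $y\in B$, the corresponding change of variables in (A.1) is

$$(t,x)\longmapsto\xi=\sqrt{1+t^2}\,x+\frac{t\,e}{\sqrt{1+t^2}}.$$

The coordinate of $\xi$ along $r$ is

$$\zeta=\frac{\langle\xi,r\rangle}{\|r\|}=\frac{\ell\,t}{\sqrt{1+t^2}}.$$

The map is a bijection from $\mathbb R\times r^\perp$ onto the slab $|\zeta|<\ell$, with Jacobian $\ell\,(1+t^2)^{n/2-2}$. In addition,

$$\|e+tx\|^2+\|x\|^2=\|e\|^2/(1+t^2)+\|\xi\|^2.$$

For $y\in B$, the density of $\mathbb P$ with respect to $\mathbb Q$ therefore vanishes off the slab, and on the slab it equals

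$$(\mathrm B.6)\qquad \Lambda=(1+t^2)^{2-n/2}\exp\left(\frac{t^2\|e\|^2}{2(1+t^2)}\right)\frac{\|Q(y)x\|^2}{\langle e,r\rangle}\,\mathbf 1\{N_y(x)\le\|x\|\}.$$

*Step 3: comparison.* Let $\mathbb P^*$ be the finite measure with $\mathbb Q$-density

$$\Lambda^*=\frac{w(y)J(y)}{\max\{A(y),c\}}\,\mathbf 1\{N_y(\xi)\le\lambda_n\}.$$

On $B$ the fraction equals $nJ(y)/\langle e,r\rangle$. For $b>0$, let

$$E_b=\big\{y\in B,\ |\zeta|\le b,\ \big|\|e\|-\sqrt n\big|\le b,\ \big|\|\xi\|-\sqrt n\big|\le b\big\}.$$

By Step 1, $\|W-\mu-u\|$, $\|\Xi-D\|$ and $\zeta$ are all $O_p(1)$. Hence $\limsup_n\mathbb P(E_b^c)\to0$ as $b\to\infty$.

Fix $b$. Uniformly on $E_b$, we have $t=O(n^{-1/2})$ and $\|x-\xi\|=O(1)$, and the product of the first two factors in (B.6) tends to one. In particular, $\Lambda$ is bounded on $E_b$, so that

$$(\mathrm B.7)\qquad \mathbb P\text{ is contiguous with respect to }\mathbb Q.$$

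Under $\mathbb Q$ and on $E_b$, we have $\|Q(y)x\|^2/n=J(y)+o_p(1)$. Furthermore, by Lemma B.1, the inequality $N_y(x)\le\|x\|$ implies

$$N_y(\xi)\le\sqrt{1+t^2}\,\|x\|+|t|\,N_y(e)\le\sqrt n+O_p(n^{1/4}).$$

Since $\lambda_n=\sqrt n+n^{3/10}$, bounded convergence gives $\int_{E_b}(\Lambda-\Lambda^*)_+\,d\mathbb Q\to0$.

Letting $b\to\infty$, we see that the positive part of $\mathbb P-\mathbb P^*$ has vanishing mass. By Lemma B.3, the total mass of $\mathbb P^*$ is at most $1+o(1)$. Consequently,

$$(\mathrm B.8)\qquad \|\mathbb P-\mathbb P^*\|_{TV}\to0.$$

*Step 4: proof of (ii) and (iii).* Put $\pi(y)=\mathbb Q(N_y(\xi)\le\lambda_n\mid y)$. Then $\mathbb P^*(\pi(y)\le\delta)\le C\delta/c$, so (B.8) gives $1/\pi(W)=O_p(1)$.

Under the normalized measure $\mathbb P^*$, the conditional cdf of $\zeta$ given $y$ is exactly (4.3). By (B.8), the conditional law of $\zeta$ given $W$ under $\mathbb P$ is therefore within $o_p(1)$ of $\hat G$ in total variation. Part (i) gives $T-\zeta=o_p(1)$. The density of $\hat G$ is at most $1/\pi(W)=O_p(1)$, and (4.4) follows.

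Finally, the density of $\hat G$ is proportional to $\phi_1(z)$ times the Gaussian measure of the section at $\zeta=z$ of the symmetric convex set $\{N_W\le\lambda_n\}$. This measure is even in $z$. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa [15]). It is thus nonincreasing in $|z|$, which gives $\hat G(z)\ge\Phi(z)$ for $z\ge0$. $\square$

## Appendix C: Proofs for Section 5

*Proof of Corollary 5.1.* Both $\hat q$ and $\hat M$ are functions of $W$. The coverage statements therefore follow from (4.4) and bounded convergence. Theorem 4.2(iii) gives $\hat q\le z_\alpha$. By Theorem 4.2(i),

$$\tilde\sigma/\hat a=(1+o_p(1))\sqrt n\,\|\tilde r\|/\langle u,\tilde r\rangle=(1+o_p(1))/\kappa.$$

Since $u=\tilde r+f$, we have $(1-\kappa^2)\|u\|^2\le\|f\|^2$, which gives (5.2). $\square$

*Proof of Corollary 5.2.* Fix $n$ and $D\notin L$. The minimized criterion, as a function of $Y$, is $\|Y\|^2$ minus a convex function, so it is differentiable almost everywhere. Its gradient is twice the residual of any minimizer. The minimizer is therefore almost surely unique.

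Choose points $m_j\in L$ such that the pairs $(m_j,\mathrm{pen}(m_j))$ are dense in the graph of pen. Consider the list consisting of the points $m_1,\dots,m_k$ with their penalties, together with $L$ and the penalty $c_L$. As $k\to\infty$, its criterion decreases to $F$, locally uniformly by Dini's theorem. Its minimizers are bounded, and by lower semicontinuity and uniqueness they converge almost surely to the minimizer for $F$. Hence the corresponding statistics $T_k$ converge almost surely to $T$.

Choose $k_n$ so that $T_{k_n}-T\to0$ in probability. These lists satisfy Proposition 4.1(a), and the claim follows from Theorem 4.2(ii) and (iii). $\square$

*Proof of Proposition 5.3 and of (5.3).* Choose $\delta_n\to0$ with $\delta_n\ge n^{-1/5}$ and $\Pr(N_W(\tilde r)\le\delta_n^2n)\to1$. In the proof of Theorem 4.2, intersect $B$ with $\{N_y(r)\le\delta_n^2n\}$.

Let $\xi_\perp$ be the projection of $\xi$ on $r^\perp$. For $y\in B$ and bounded $\zeta$, we have $|N_y(\xi)-N_y(\xi_\perp)|=O(\delta_n^2\sqrt n)$. Step 3 therefore remains valid if the indicator in $\Lambda^*$ is replaced by that of

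$$\{y\in B,\ N_y(\xi_\perp)\le(1+2\delta_n)\sqrt n\},$$

with Lemma B.3 applied to $3\delta_n$. Under the resulting normalized measure, $\zeta$ is standard normal and independent of $y$. This proves the first claim.

In the orthogonal case, (4.1) reduces to $\gamma<\sqrt2-1$. In the coordinates $y_j$ given by the normalized columns of $X$, we have $M(y)=\{j\le P:y_j^2>2\}$. For a competitor $M$, put $S=M\setminus M(y)$. Then

$$|\langle r_M(y)-r,r\rangle|\le2|S|,\qquad F_M(y)-F(y)\ge\sum_{j\in S}|y_j^2-2|.$$

By the Cauchy–Schwarz inequality,

$$N_y(r)^2\le4\sum_{j\le P}|y_j^2-2|^{-1}+\|r\|^2.$$

Under $\mathbb Q$, the expectation of $|y_j^2-2|^{-2/3}$ is bounded uniformly in $\beta$. By subadditivity of the power $2/3$, the sum is $O_p(n^{3/2})$. By (B.7), $N_W(\tilde r)=O_p(n^{3/4})$.

For $\beta=0$, the law of large numbers, (B.7) and $\|\Xi-D\|=O_p(1)$ give, in probability,

$$\tilde\sigma^2=\langle u,\tilde r\rangle/n\to1-\gamma b_3,\qquad \dim\hat M/n\to\gamma b_1,\qquad \|Q_{\hat M}D\|^2/n\to1-\gamma b_1.$$

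The usual $t$-statistic is thus $T(1-\gamma b_1)/(1-\gamma b_3)+o_p(1)$, which gives (5.3). The same limits give $\kappa^2\to1-\gamma b_3$. $\square$

*Proof of Proposition 5.4.* Take $\mu=0$ and all weights equal to one.

(i) Choose $d>0$ with $\gamma(1+2d/(1-\gamma))<1$. Take an independent Poisson process on $L$ whose intensity is the reciprocal of the volume of a ball of radius $\sqrt{dn}$. The list consists of its points of norm at most $n$, with penalty zero, and of $L$ with $c_L=2dn$. Every realization satisfies Proposition 4.1(a).

Let $(\hat\tau,\hat\mu)$ be the least-squares estimator in $L$, and put $\omega=D/\|D\|$. Fitting a point $m\in L$ increases the residual sum of squares by

$$\|m-\hat\mu\|^2-\langle\omega,m-\hat\mu\rangle^2,$$

and changes $\|D\|\hat\tau$ by $-\langle\omega,m-\hat\mu\rangle$. Let $S$ be the matrix of this quadratic form on $L$. It has eigenvalue $1-\|P_L\omega\|^2=1-\gamma+o_p(1)$ along $P_L\omega$, and all its other eigenvalues equal one.

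Given $(Y,D)$, the best Poisson point is $\hat\mu+S^{-1/2}U$, where $U$ is spherically distributed in $L$. The variable $(\|U\|^2/(dn))^{P/2}(\det S)^{-1/2}$ is standard exponential, so $\|U\|^2/n\to d$. With probability tending to one, this point belongs to the list and is selected. Hence

$$Z\Rightarrow N\Big(0,\frac{1+d}{1-\gamma}\Big),\qquad \tilde\sigma^2\to1-\gamma+d,\qquad \langle u,\tilde r\rangle/n\to1-\gamma.$$

Theorem 4.2(i) holds uniformly over these lists. Averaged over the Poisson process, $T$ is therefore asymptotically centered normal with variance

$$\frac{(1-\gamma)(1+d)}{1-\gamma+d}<1.$$

For each $n$, choose a realization whose coverage probability is at least the average.

(ii) Choose $b>0$ with $(1-\gamma)^2/\gamma<b^2<(\Omega-1)(1-\gamma)$. The list consists of $L$ with $c_L=(\Omega-1)(n-P)$, and of a finite $1$-net of the sphere of radius $(\sqrt\gamma+b)\sqrt n$ in $L$, with penalty zero. Put $\lambda=\sqrt{1+t^2}$. In probability and locally uniformly in $t$,

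$$\frac{F(u-tD)}n\to(1-\gamma)\lambda^2+\min\big\{(\sqrt\gamma+b-\sqrt\gamma\,\lambda)^2,\ (\Omega-1)(1-\gamma)\big\}.$$

The derivative of the limit in $\lambda$ at $\lambda=1$ is $2(1-\gamma)-2b\sqrt\gamma<0$. With probability tending to one, $\tilde\tau$ therefore lies outside a fixed neighborhood of zero. $\square$
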